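# Learning Haar Random Circuits of Polynomial Depth with Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that random brickwork circuits in two or more dimensions can be learned in polynomial time at polynomial depth, given queries to the circuit $U$ and to $U^\dagger$. On a $k$-dimensional lattice with $n$ sites, the algorithm works up to depth $\frac k2n^{1/k}-k$, essentially until lightcones cover the lattice. The gates are Haar random on a sufficiently large constant number of qubits. They are not discretized, and the learner has no list of candidates. Earlier polynomial-time algorithms for random brickwork circuits, which do not use $U^\dagger$, stop at depth $O(\log n)$ and need a known finite gateset. In the public gateset model of Arunachalam, Huang and Sinha, we recover the circuit exactly, already for two-qubit gates when $k\ge3$ and for four-qubit gates when $k=2$.

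The algorithm reads each gate from the noiseless subsystem of a two-site echo experiment. Its analysis rests on an anticoncentration inequality for the signal at the edge of the lightcone, with constants that do not depend on the depth. This inequality comes from oriented percolation on the faces of the lightcone. A fractional moment argument then shows that estimation errors grow by at most a polynomial factor as polynomially many layers are removed.

## 1 Introduction

Random quantum circuits are a leading candidate for quantum cryptography without algebraic structure [FGSY25]. Their security depends on the depth at which they stop being learnable. Fefferman, Ghosh and Zhan [FGZ24] learned random brickwork circuits of logarithmic depth from queries to $U$. Arunachalam, Huang and Sinha [AHS26] reached the same depth using only the output state. They proposed that learning should be compared with pseudorandomness, which is expected to set in just above logarithmic depth.

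That threshold depends on the adversary. A *strong* pseudorandom unitary must also withstand queries to $U^\dagger$ [SML+25]. On a $k$-dimensional lattice this requires depth $\Omega(n^{1/k})$, and structured circuits attain that depth under subexponential hardness of LWE [FGHD26]. The lower bound only says that an adversary can notice a lightcone. It leaves room for the gates to remain hidden at every depth between $\log n$ and $n^{1/k}$.

> *Can random circuits be learned in polynomial time up to the threshold of strong pseudorandomness?*

A second difficulty is present even at logarithmic depth. Both algorithms above remove one layer at a time, and an error in one layer may be amplified by each later one. They avoid this by drawing gates from a known finite set, so that every estimate can be rounded to the exact gate. More general gate distributions are left open in [FGZ24].

> *Can the circuit be learned when its gates are drawn from the Haar measure itself?*

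### 1.1 Main results

With access to $U^\dagger$, the answer to both questions is yes in every dimension $k\ge2$. We use the architecture of [AHS26]. There are $n=L^k$ sites on a torus of even side $L$, each site holds $\ell$ qubits, and each gate acts on two neighboring sites. Throughout, the depth $d$ satisfies
$$d\le k\,(L/2-1).\tag{1}$$
At depth $kL/2$, the lightcone of every site is the whole lattice.

**Theorem 1.1 (Learning Haar Random Circuits with Time Reversal).** *For every $k\ge2$ there is a constant $\ell_0(k)$ such that the following holds for every fixed $\ell\ge\ell_0(k)$. Let $U$ be a brickwork circuit satisfying (1), with independent Haar random gates. There is an algorithm that queries $U$ and $U^\dagger$, runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$, and outputs a circuit $\widehat U$ with the same layout. With probability at least $1-\delta$ over the gates and the measurements,*
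$$\min_\phi\|\widehat U-e^{\mathrm i\phi}U\|_{\rm op}\le\varepsilon,$$
*and each gate of $\widehat U$ is within $\varepsilon$ of the true gate, up to single-site unitaries on its wires.*

The single-site ambiguity is unavoidable, since such a unitary can be moved from one gate to the next. With a public gateset the ambiguity disappears, and the gates can be much smaller.

**Theorem 1.2 (Exact Learning with Small Gates).** *Fix $k\ge2$ and $\ell\ge1$ with $(k,\ell)\ne(2,1)$. Let $\mathcal N$ be a public list of $M\ge n^2d^2/\delta$ independent Haar random gates. Let $U$ satisfy (1), with gates drawn independently and uniformly from $\mathcal N$. There is an algorithm that queries $U$ and $U^\dagger$, runs in time $\mathrm{poly}(n,M,1/\delta)$, and recovers every gate exactly. It succeeds with probability at least $1-\delta$ over $\mathcal N$, $U$ and the measurements.*

Both theorems rely on the following inequality. Consider a gate in layer $t$ acting on sites $B,C$, and let $U_{<t}$ be the product of the earlier layers. Let $\Lambda$ be the outermost hyperplane of input sites that the backward lightcone of $B$ reaches on the side away from $C$. For a traceless operator $X$ on $B$, let $W(X)$ be the fraction of the squared norm of $U_{<t}^\dagger XU_{<t}$ carried by Pauli strings that act nontrivially on $\Lambda$. Put $w=\min_XW(X)$.

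**Theorem 1.3 (Depth-Free Anticoncentration).** *Let $k\ge2$, let the gates be independent and Haar random, and assume (1).*

*(a) If $(k,\ell)\neq(2,1)$, there is $\alpha=\alpha(k,\ell)>0$ such that $\mathbb E\,W(X)^{-\alpha}\le2$ for every fixed $X$.*

*(b) If $\ell\ge\ell_0(k)$, then $\Pr[w\le\varepsilon]\le5\varepsilon^{1/4}$ for every $\varepsilon>0$.*

The signal bounds of [FGZ24, AHS26] lose a constant factor in every layer. Theorem 1.3 has no such loss. It is false for $k=1$, where $\mathbb E\,W(X)$ decays exponentially with the depth.

### 1.2 Prior Work and Discussion

The table lists the depths at which circuits with gates of constant size are learned in polynomial time.

| Work | Gates | Access | Depth |
|---|---|---|---|
| [HLB+24] | Arbitrary | $U$ | $O(\log^{1/(k+1)}n)$ |
| [FGZ24] | Discretized Haar | $U$ | $O(\log n)$ |
| [AHS26] | Public random list | State copies | $O(\log n)$ |
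| **Theorem 1.2** ($k\ge2$) | Public random list | $U,U^\dagger$ | $\frac k2n^{1/k}-k$ |
| **Theorem 1.1** ($k\ge2$) | Haar | $U,U^\dagger$ | $\frac k2n^{1/k}-k$ |

**Shallow Circuit Learning.** We take from [FGZ24, AHS26] the strategy of testing a gate through a causal connection that disappears when the gate is removed. Kordonowy and Watkins [KW26] extend this strategy to all-to-all layouts of depth about $\log_2n$, again with discretized gates.

**Learning with Time Reversal.** Echo experiments measure out-of-time-order correlators. Their usefulness for learning was studied in [SNC+22], and separations from forward access were proved in [CSM22, SHH25]. The preprint [Ech26] proposes reading gate parameters from averaged correlators along a lightcone edge.

**Operator Spreading.** Nahum, Vijay and Haah [NVH18, Appendix E] observed that in two dimensions the *averaged* operator front can stay attached to the lightcone, and explained this by directed percolation. A related percolation transition appears in [WKMA23]. This observation is our starting point. An average gives a large signal only with constant probability, whereas learning needs one at every gate of a single circuit. Theorem 1.3 supplies the required lower tail.

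**Our work.** We reach the order of depth at which strong pseudorandomness becomes possible. Our access model is stronger than that of [AHS26], so our results do not imply theirs, and they do not refute the state-access conjectures of [FGSY25]. We do not treat $k=1$, two-qubit gates with $k=2$, or continuous gates with $\ell<\ell_0(k)$. We have not optimized $\ell_0$ or the degrees of the polynomials, which depend on $k$ and $\ell$.

### 1.3 Overview of the Learning Algorithm

Suppose the layers after $t$ have been removed, and let $G$ be the gate on $BC$. Run the circuit backward, depolarize the hyperplane $\Lambda$, and run it forward again. Just before $G$, the noise cannot reach $C$, but it damps every traceless operator on $B$ by at least $w$. The two-site operators left unchanged are therefore exactly those of the form $G(I\otimes Y)G^\dagger$. Two-site tomography finds this subspace, and the subspace determines $G$ up to single-site unitaries.

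With continuous gates, the removed layers are only approximately right. To first order, the error at one gate is a linear function of the errors in its forward lightcone. Bounding this function layer by layer could cost a factor exponential in $d$. We instead expand the error as a sum over causal chains of gates. Each link has a small coefficient, because the echo of one gate overlaps little with a perturbation of another. Each link also costs a factor $1/w$, and these factors are dependent. The algorithm therefore probes each gate from both sides and keeps the better result. Along any chain, one of the two sides always uses a new face of the lightcone, which restores enough independence.

### 1.4 Overview of the Anticoncentration Proof

**Reduction to a Face.** An operator reaches $\Lambda$ only if it advances at every opportunity. So $W(X)$ depends only on the gates in one face of the lightcone, and it is given by a product of independent random contractions.

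**Percolation.** When $k\ge2$, the operator also spreads within the face. It is lost only if all its sites fail to advance together. On average this is an oriented percolation process, which survives with probability at least some $\theta>0$.

**From Averages to Tails.** Whatever the past, a fraction $\theta$ of the remaining weight survives in expectation. This forces the total loss over all layers to have exponential tails, which gives part (a). For part (b), we control the first few steps through a left inverse and show that little weight is lost afterwards.

## 2 LLM Methodology

The question, the proofs and the text of this paper were produced by a language model, starting from [AHS26]. The proofs have not been checked by a human reader or by a proof assistant.

## 3 Preliminaries

### 3.1 Notation

Put $q=2^\ell$ and $p=1/(q^2+1)$, and let $N=nd/2$ be the number of gates. The sites form $(\mathbb Z/L\mathbb Z)^k$. Layer $t=(s-1)k+a$, also written $(a,s)$ with $a\in\{1,\dots,k\}$, has a gate on each pair $\{x,x+e_a\}$ with $x_a\equiv s\pmod2$. We call $a$ its *direction*. The circuit is $U=U_d\cdots U_1$. By (1), every lightcone has width at most $L-2$ in each direction, so none wraps around the torus.

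Operators form a Hilbert space with inner product $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)/\operatorname{tr}I$ and norm $\|X\|$. Linear maps on this space carry the induced norm, and $*$ denotes their adjoint. We write $\mathrm{Ad}_V(X)=VXV^\dagger$.

For a set $S$ of sites, $\mathcal A_S$ is the space of operators on $S$. Its subspace $\mathcal A_S^\circ$ is spanned by the Pauli strings with support exactly $S$, that is, nontrivial on every site of $S$. The map $E_S$ averages over conjugation by the Pauli strings on $S$. It is the orthogonal projection onto operators that are trivial on $S$.

### 3.2 The Support Process

Give each gate an independent *mark*, which is a nonempty subset of its two sites. Each singleton has probability $p$, and the full pair has probability $1-2p$. A layer sends a set $A$ to the union of the marks of the gates that meet $A$.

We use the following standard fact [HL09, NVH18]. Let $Z$ be a unit operator, and start this process from $A$ with probability equal to the squared norm of the component of $Z$ in $\mathcal A^\circ_A$. Conjugate $Z$ by independent Haar random layers. Then the expected squared norm of the resulting component in $\mathcal A^\circ_{A'}$ is the probability that the process ends at $A'$. This holds in both time directions. It follows from Schur's lemma, since conjugation by a gate acts irreducibly on its traceless operators.

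### 3.3 Estimates for a Single Gate

Let $x,y$ be sites of a gate $G$, possibly equal. Define $T_{xy}:\mathcal A_x^\circ\to\mathcal A_y^\circ$ by projecting $G^\dagger XG$ onto $\mathcal A_y$. Put $\sigma(G)=\max_{x,y}\|T_{xy}\|$. This measures how well $G$ can keep an operator on one site.

We need two facts about a Haar random $G\in\mathrm U(m)$.

- A nonzero polynomial $P$ of degree $r$ in $G,\overline G$ satisfies $\Pr[|P|\le\varepsilon\|P\|_\infty]\le64m^2\varepsilon^{1/(24\pi r)}$ [AHS26, Theorem 1.2].
- A real function $f$ that is $\lambda$-Lipschitz in the unnormalized Frobenius norm satisfies $\Pr[f\ge\mathbb Ef+u]\le e^{-(m-2)u^2/(24\lambda^2)}$ [Mec19, Theorem 5.17].

**Lemma 3.1.** *Let $G\in\mathrm U(q^2)$ be Haar random.*

*(a) For every $q\ge2$ there is $\alpha_0\in(0,1]$ such that $c_0:=\mathbb E(1-\sigma^2)^{-\alpha_0}<\infty$.*

*(b) There is an absolute constant $c_1$ such that, for large $q$, we have $\Pr[\sigma^2>c_1/q]\le e^{-q^2}$ and $\mathbb E(1-\sigma^2)^{-1}\le2$.*

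*Proof.* Let $T$ be one of the four maps. The polynomial $\det(1-T^*T)$ lies between $0$ and $1-\|T\|^2$, and it equals $1$ at $G=I$ or at $G=\mathrm{SWAP}$. The first fact gives (a).

For (b), note that $T$ preserves Hermiticity. So $\|T\|$ is the maximum of $f(G)=\langle Y,G^\dagger XG\rangle$ over traceless Hermitian single-site operators $X,Y$ of norm one. These satisfy $\|X\|_{\rm op}\le\sqrt q$. Hence $f$ has mean zero and is $2q^{-1/2}$-Lipschitz, and $\Pr[f\ge u]\le e^{-\Omega(q^3u^2)}$. A union bound over two $1/4$-nets, each of size at most $9^{q^2}$, proves the first claim.

Now suppose $1-\|T\|^2\le\varepsilon^2$. Then $\|XG-GY\|\le4\varepsilon$ for some $X,Y$ in $\varepsilon$-nets of size at most $(3/\varepsilon)^{q^2}$. Fix such a pair. In their eigenbases on the two sites,
$$\|XG-GY\|^2=q^{-2}\sum_{i,j}|G_{ij}|^2(x_i-y_j)^2.$$
The $x_i$ have mean zero and variance one, so their extreme values differ by at least $2$. Each extreme value has multiplicity at least $q$, and one of them is at distance at least $1$ from half of the $y_j$. Thus a fixed $q\times q^2/2$ block of $G$ has squared Frobenius norm at most $u=16q^2\varepsilon^2$.

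Reveal these $q$ rows in order. Each is uniform on the sphere of a space of dimension at most $q^2$. That space contains a subspace of dimension $q^2/4$ supported on the chosen columns. By the beta distribution, the squared projection onto this subspace is at most $u$ with probability at most $2^{q^2}u^{q^2/4}$. Therefore
$$\Pr[1-\sigma^2\le\varepsilon^2]\le4(3/\varepsilon)^{2q^2}(16q\varepsilon)^{q^3/2}\le\varepsilon^4$$
when $\varepsilon\le q^{-3}$ and $q$ is large. Integrating the two tail bounds gives $\mathbb E(1-\sigma^2)^{-1}\le(1-c_1/q)^{-1}+q^6e^{-q^2}+q^{-6}\le2$. ∎

## 4 Anticoncentration at the Edge of the Lightcone

Let $g$ be a gate location in layer $t=(a,s)$. Let its sites $B,C$ have $a$-coordinates $z,z+1$. Define
$$\Lambda^-=\{x_a=z-s+1\},\qquad\Lambda^+=\{x_a=z+s\},\qquad\mathcal E^\pm=\mathrm{Ad}_{U_{<t}}E_{\Lambda^\pm}\mathrm{Ad}_{U_{<t}}^{-1}.$$
For $s\ge2$, the backward lightcone through $U_{<t}$ of a site with $x_a=z$ has $a$-coordinates in $[z-s+1,z+s-2]$. For a site with $x_a=z+1$, the range is $[z-s+3,z+s]$. For $s=1$, the $a$-coordinate does not change. In all cases, Pauli strings on $\Lambda^-$ evolve to operators that are trivial on $\{x_a=z+1\}$. Hence
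$$\mathcal E^-\text{ acts as the identity on the tensor factors of all sites with }x_a=z+1.\tag{2}$$
The same holds for $\mathcal E^+$ and $x_a=z$.

Let $D^-$ be the compression of the projection $1-\mathcal E^-$ to $\mathcal A_B$, and let $w_g^-$ be its least eigenvalue on $\mathcal A_B^\circ$. Define $D^+$ and $w_g^+$ in the same way from $\mathcal E^+$ and $C$. In Theorem 1.3, $W(X)=\langle X,D^-X\rangle$ for unit $X$, and $w=w_g^-$. By reflection, the theorem also applies to the other sign.

We first reduce the theorem to a percolation statement, Lemma 4.1. We then deduce its two parts, and prove the lemma last.

### 4.1 Reduction to a Face

Put $m=s-1$ and $\Lambda_j=\{x_a=z-j\}$, so that $\Lambda_m=\Lambda^-$. Going backward from layer $t-1$, divide the layers into *steps* $j=1,\dots,m$. Step $j$ consists of $k-1$ layers in directions other than $a$, followed by layer $(a,s-j)$. The *face gates* of step $j$ are those inside $\Lambda_{j-1}$ and those joining $\Lambda_{j-1}$ to $\Lambda_j$.

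Let $K_j$ act on traceless operators on $\Lambda_{j-1}$ by conjugating backward through these gates and then applying $1-E_{\Lambda_j}$. Its output lives on $\Lambda_j\cup\Lambda_{j-1}$. Later maps act as the identity on the hyperplanes left behind. We claim that
$$W(X)=\|K_m\cdots K_1X\|^2.\tag{3}$$
Indeed, any other gate of the lightcone in step $j$ acts on sites with $x_a>z-j+1$. It commutes with the remaining face gates and with $E_{\Lambda_m}$, so it does not affect the norm. The layers left after step $m$ have directions other than $a$, and also commute with $E_{\Lambda_m}$. Finally, a component that is trivial on $\Lambda_j$ after step $j$ never reaches $\Lambda_m$. This proves (3).

The maps $K_j$ are independent. Moreover,
$$K_j^*K_j=R_j^*(1-S_j)R_j,\qquad S_j=\bigotimes_{y\in A}T_y^*T_y\ \text{ on }\mathcal A_A^\circ.\tag{4}$$
Here $R_j$ is the unitary map given by the gates inside $\Lambda_{j-1}$, and $T_y=T_{yy}$ belongs to the gate joining $y$ to $\Lambda_j$. Write $\sigma_y$ for the value of $\sigma$ at this gate. On $\mathcal A_A^\circ$ we have $\mathbb ES_j=p^{|A|}$, and $S_j\preceq\sigma_y^2$ for every $y\in A$.

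Restrict the support process to the face gates, and after step $j$ keep only its sites in $\Lambda_j$. Call these sites *particles*. In each step the particles pass through $k-1$ layers, and then each is deleted independently with probability $p$. Let $\tau$ be the first step after which no particle remains. By Section 3.2,
$$\mathbb E\|K_r\cdots K_1X\|^2=\Pr[\tau>r].\tag{5}$$

**Lemma 4.1 (Percolation on a Face).** *Let $k\ge2$.*

*(a) If $(k,\ell)\ne(2,1)$, there is $\theta>0$, independent of $n$ and $d$, with the following property. From any nonempty set at any step, the process survives through step $m$ with probability at least $\theta$.*

*(b) If $q$ is large in terms of $k$, the process started from one particle satisfies $\Pr[r<\tau\le m]\le16^{-r}$.*

### 4.2 A Fixed Operator

*Proof of Theorem 1.3(a).* Put $W_j=\|K_j\cdots K_1X\|^2$ and $\rho_j=W_j/W_{j-1}$. Almost surely $0<\rho_j\le1$. Let $\mathbb E_j$ denote expectation conditioned on the first $j$ steps. Lemma 4.1(a) gives $\mathbb E_jW_m\ge\theta W_j$.

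We first bound the total loss $\Sigma_j=\sum_{i>j}(1-\rho_i)$. Since $W_m/W_j\le e^{-\Sigma_j}$, we have $\mathbb E_je^{-\Sigma_j}\ge\theta$. With $u=\ln(2/\theta)$, the conditional probability that $\Sigma_j>u$ is therefore at most $1-\theta/2$. Apply this again each time the running sum has grown by more than $u$. Its increments are at most $1$, so $\Sigma_j>r(u+1)$ has conditional probability at most $(1-\theta/2)^r$. Thus
$$\mathbb E_j\Sigma_j\le2(u+1)/\theta.\tag{6}$$

Next we compare the negative moment of one step with its expected loss. Condition on the earlier steps and on $R_j$. Then $\rho_j=\langle Z,(1-S_j)Z\rangle$ for a fixed unit vector $Z$. By Jensen's inequality, $\rho_j^{-\alpha}\le\langle Z,(1-S_j)^{-\alpha}Z\rangle$. For $0\le x<1$ and $\alpha\le\alpha_0\le1$,
$$(1-x)^{-\alpha}-1\le\frac{\alpha}{\alpha_0}\big((1-x)^{-\alpha_0}-1\big)\le\frac\alpha{\alpha_0}\,x\,(1-x)^{-\alpha_0}.$$
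Fix a nonempty $A$ and a site $y\in A$. On $\mathcal A_A^\circ$, this gives
$$(1-S_j)^{-\alpha}-1\preceq\frac\alpha{\alpha_0}(1-\sigma_y^2)^{-\alpha_0}\;1_y\otimes\bigotimes_{y'\in A\setminus\{y\}}T_{y'}^*T_{y'}.$$
The right side has expectation $(\alpha c_0/\alpha_0)p^{|A|-1}$. Since $\mathbb ES_j=p^{|A|}$ on the same space,
$$\mathbb E_{j-1}[\rho_j^{-\alpha}-1]\le\frac{\alpha c_0}{\alpha_0p}\,\mathbb E_{j-1}[1-\rho_j].\tag{7}$$

Put $Y_j=\rho_j^{-\alpha}-1\ge0$. By (6) and (7), a small constant $\alpha$ ensures $\mathbb E_j\sum_{i>j}Y_i\le1/2$ for all $j$. We finish as in Khasminskii's lemma, by expanding the product and summing over the last index first:
$$\mathbb E\,W_m^{-\alpha}=\mathbb E\prod_j(1+Y_j)=\sum_{r\ge0}\ \sum_{j_1<\dots<j_r}\mathbb E[Y_{j_1}\cdots Y_{j_r}]\le\sum_{r\ge0}2^{-r}=2.\qquad∎$$

### 4.3 All Operators at Once

*Proof of Theorem 1.3(b).* Let $D_r$ be the quadratic form $\|K_r\cdots K_1X\|^2$ on $\mathcal A_B^\circ$, and let $w_r$ be its least eigenvalue. For $r>m$, put $D_r=D_m$. Since $D_r\succeq D_m$, equation (5) and Lemma 4.1(b) give
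$$\mathbb E[w_r-w]\le\mathbb E\operatorname{Tr}(D_r-D_m)\le q^216^{-r}.\tag{8}$$

Put $J_j=K_j(K_j^*K_j)^{-1}$, so that $J_j^*K_j=1$. By (4) and Lemma 3.1(b), $\mathbb EJ_j^*J_j=\mathbb E(K_j^*K_j)^{-1}\preceq2$. For an orthonormal basis $(X_i)$ of $\mathcal A_B^\circ$ and any unit $X$ in that space,
$$1=\sum_i|\langle J_r\cdots J_1X_i,\,K_r\cdots K_1X\rangle|^2\le\|K_r\cdots K_1X\|^2\sum_i\|J_r\cdots J_1X_i\|^2.$$
By independence of the steps, $\mathbb E[1/w_r]\le q^22^r$. For $\varepsilon\le1/2$, take $r=\lceil\frac12\log_2(1/\varepsilon)\rceil$. Markov's inequality and (8) give
$$\Pr[w\le\varepsilon]\le\Pr[w_r\le2\varepsilon]+\Pr[w_r-w\ge\varepsilon]\le5q^2\sqrt\varepsilon.\tag{9}$$

To remove the factor $q^2$, take $r=\ell$. The first $\ell$ steps involve at most $\ell(2\ell)^{k-1}$ face gates of direction $a$ in the lightcone of $B$. If all of them have $\sigma^2\le c_1/q$, then $w_\ell\ge(1-c_1/q)^\ell\ge3/4$. Hence, for large $q$,
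$$\Pr[w\le1/2]\le\ell(2\ell)^{k-1}e^{-q^2}+4q^{-2}\le5q^{-2}.\tag{10}$$
The geometric mean of (9) and (10) is $5\varepsilon^{1/4}$. For $\varepsilon>1/2$ the claim is trivial. ∎

### 4.4 Proof of Percolation on a Face (Lemma 4.1)

For fixed marks the process is monotone in its initial set. We may therefore start from one particle. Its lightcone does not wrap, so we work on $\mathbb Z^{k-1}$ and run the process forever.

Let $b$ be the direction of the first layer in each step. A *vertex* is a step together with a pair $\{v,v+1\}$ of $b$-coordinates matched in that step. Its two children are the vertices of the next step that contain $v$ and $v+1$. The vertices form the oriented square lattice. The later layers of a step preserve the $b$-coordinate, so distinct vertices use disjoint gates.

*Part (a).* At the start of each step, keep one particle in each occupied vertex and discard the others. Let $\nu$ be the probability that a single particle leaving the $b$-layer has a descendant at the end of the step. Independently of the other vertices, an occupied vertex reaches each child with probability $\mu=(1-p)\nu$. It reaches both with probability $(1-2p)\nu^2\le\mu^2$, and so reaches at least one with probability at least $2\mu-\mu^2$.

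Now replace the vertices, one at a time, by vertices with two independent bonds of probability $\mu$. Conditioned on the other vertices, the existence of a path to a given level is either already decided, or is the event that this vertex reaches some member of a specified set of children. So no replacement increases its probability. This comparison goes back to [Kuu82]. Oriented bond percolation on the square lattice has critical probability at most $2/3$ [Lig95], so it suffices to show $\mu>2/3$.

If $k=2$ and $\ell\ge2$, then $\mu=(1-p)^2\ge(16/17)^2$. If $k\ge3$, the second layer of the step splits the particle in two with probability $1-2p$. The further layers before the deletion have new directions and cannot merge particles. Since $p\le1/5$,
$$\nu\ge1-2p\cdot p-(1-2p)p^2\ge0.896,\qquad\mu\ge0.7168.$$

*Part (b).* Consider the line in direction $b$ through the particle. Call a vertex *open* if its $b$-gate on this line, and the $2(k-1)$ later gates of the step on the same two sites, all have full marks. Vertices are closed independently, with probability at most $4kp$. An open vertex holding a particle on the line passes such particles to both children.

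Let $\zeta$ be the first step at which no open path from the initial vertex continues. We use the standard contour bound [Dur84, Section 10]. If $\zeta=j$, the cluster is enclosed by a contour of some length $h\ge j$. There are at most $e^{O(h)}$ such contours, and each forces $\Omega(h)$ specified vertices to be closed. For large $q$ this gives $\Pr[\zeta=j]\le48^{-j}$, and hence $\mathbb E[16^\zeta;\zeta<\infty]\le1/2$.

If $\zeta<\infty$ and some particle remains, restart the construction from that particle. The later marks are fresh. When $\tau$ is finite, it is the total duration of some number $i\ge1$ of failed attempts. Therefore $\mathbb E[16^\tau;\tau<\infty]\le\sum_{i\ge1}2^{-i}=1$, and Markov's inequality proves (b). ∎

## 5 Learning Random Circuits with Time Reversal

**The Learning Model.** The learner knows the layout and may apply $U$, $U^\dagger$ and two-site gates of its choice. No controlled queries are needed.

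**The Echo.** Fix a location $g$ in layer $t$, with sites $B,C$ and gate $G$. Let $\pi$ be the orthogonal projection onto $\mathcal A_{BC}$. For a unitary $V$, define the *echo operators*
$$\mathcal M^\pm(V)=\pi\big(1-\mathrm{Ad}_VE_{\Lambda^\pm}\mathrm{Ad}_V^{-1}\big)\pi\quad\text{on }\mathcal A_{BC}.$$
These can be measured. For nonidentity Pauli strings $Z,Z'$ on $BC$, prepare the state $(I+Z')/q^n$. Apply $V^\dagger$, then a uniformly random Pauli string on $\Lambda^\pm$, then $V$, and measure $Z$. The expected outcome is $\langle Z,(1-\mathcal M^\pm)Z'\rangle$. For fixed $q$, we can thus estimate $\mathcal M^\pm(V)$ within $\eta$, with failure probability $\delta'$, in $O(\eta^{-2}\log(1/\delta'))$ experiments.

**Lemma 5.1 (Noiseless Subsystem).** *We have $\mathcal M^-(U_tU_{<t})=\mathrm{Ad}_G(D^-\otimes1)\mathrm{Ad}_G^{-1}$. If $w_g^->0$, its kernel is $G\mathcal A_CG^\dagger$ and its next eigenvalue is $w_g^-$. The same holds for the sign $+$, with $B$ and $C$ exchanged.*

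*Proof.* The map $\mathrm{Ad}_{U_t}$ commutes with $\pi$ and acts as $\mathrm{Ad}_G$ on its range. By (2), $\pi(1-\mathcal E^-)\pi=D^-\otimes1$. Finally, $D^-I=0$. ∎

This already handles a public gateset.

*Proof of Theorem 1.2.* With probability at least $1-\delta/3$, all locations receive distinct labels. Fix such labels, so that the gates are independent and Haar random. Fix a nonidentity Pauli string $Y$ on $C$. Give a candidate $G'\in\mathcal N$ the score
$$\Theta(G')=\big\langle G'YG'^\dagger,\ \mathcal M^-(U_tU_{<t})(G'YG'^\dagger)\big\rangle.$$
By Lemma 5.1, the true label has score zero.

For any other label, $F=G'^\dagger G$ is Haar random and independent of $U_{<t}$. This holds because $G$ is independent of the pair $(G',U_{<t})$. The component of $F^\dagger YF$ in $\mathcal A_B^\circ\otimes\mathcal A_C$ has squared norm at least $1-\sigma(F)^2$. The score is this squared norm times a convex combination of values $W(X)$, where the weights and the operators $X$ depend only on $F$. Convexity, Theorem 1.3(a) and Lemma 3.1(a) give $\mathbb E\,\Theta(G')^{-\alpha}\le2c_0$.

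So with probability at least $1-\delta/3$, every wrong label at every location has score at least $(\delta/(6c_0NM))^{1/\alpha}$. Estimate the scores in the last layer within a third of this value, choose the minimizers, remove the layer, and repeat. All estimates succeed with probability $1-\delta/3$ in polynomial time. ∎

Storing the list with $\mathrm{poly}(n)$ bits per entry, as in [AHS26], changes the scores by exponentially small amounts.

**Learning Algorithm.** For continuous gates we use the following procedure, with a precision parameter $\eta$. Steps 1–3 are performed for $t=d,\dots,1$.

> 1. **Measure the echoes.** Put $V=\widehat U_{t+1}^\dagger\cdots\widehat U_d^\dagger U$. For each location in layer $t$, find self-adjoint estimates of $\mathcal M^-(V)$ and $\mathcal M^+(V)$ within $\eta$.
> 2. **Choose a side.** Keep the estimate whose $(q^2+1)$-st smallest eigenvalue is larger. Let $\mathcal K$ be the span of its $q^2$ lowest eigenvectors.
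> 3. **Fit the gate.** Choose $\widehat G$ in an $\eta$-net of $\mathrm U(q^2)$ to minimize the distance between the projections onto $\mathcal K$ and onto $\widehat G\mathcal A_C\widehat G^\dagger$. Use $\mathcal A_B$ instead if the sign is $+$. These gates form $\widehat U_t$.
> 4. **Fix the input.** After all layers are removed, fit a single-site unitary to each site of the remaining circuit by tomography. Absorb these unitaries into the first layer.

To track errors, write $g\prec g'$ if $g'$ lies in a later layer and meets the forward lightcone of $g$. For $g'$ in layer $t'>t$ and $h\in\mathcal A_{g'}^\circ$, put
$$\widetilde h=(U_{t'-1}\cdots U_t)^\dagger\,h\,(U_{t'-1}\cdots U_t).$$
Let $\pi^\circ$ be the projection onto $\mathcal A_{BC}^\circ$, and define
$$\omega_g=\frac2{\max(w_g^-,w_g^+)},\qquad\kappa_{gg'}=\max_\pm\ \max_{h\in\mathcal A^\circ_{g'},\,\|h\|=1}\|\pi^\circ(1-\mathcal E^\pm)\widetilde h\|.$$
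If $g\not\prec g'$, then $\widetilde h$ is trivial on $BC$, and (2) gives $\kappa_{gg'}=0$. The total amplification at $g$ is defined recursively by
$$\Phi_g=1+\omega_g\sum_{g'\succ g}\kappa_{gg'}\Phi_{g'}.$$

We say that a learned layer *has errors* $(h_g)$ if
$$\widehat U_t=\Gamma_tU_t\exp\Big(\mathrm i\sum_{g\text{ in layer }t}h_g\Big)\Gamma_{t-1}^\dagger.\tag{11}$$
Here each $h_g\in\mathcal A_g^\circ$ is Hermitian, each $\Gamma_t$ is a product of single-site unitaries, and $\Gamma_d=I$.

**Lemma 5.2 (Error Recursion).** *Suppose all layers after $t$ have errors of norm at most $\xi$, and $\omega_g\le Q$ for all $g$. Suppose $Q^2(N\xi+\eta)$ is below a small constant depending on $q$. If the estimates in Step 1 are accurate, then layer $t$ has errors satisfying*
$$\|h_g\|\le\omega_g\sum_{g'\succ g}\kappa_{gg'}\|h_{g'}\|+O_q(Q^3N^2\xi^2+Q\eta).$$

**Lemma 5.3 (Errors Do Not Accumulate).** *Let $\beta=1/(32k)$ and $\ell\ge\ell_0(k)$. Then $\mathbb E\,\Phi_g^\beta\le2$ for every $g$.*

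*Proof of Theorem 1.1.* By Theorem 1.3(b), Lemma 5.3 and a union bound, there is $Q=O((N/\delta)^{1/\beta})$ such that, with probability $1-\delta/2$, all $\omega_g$ and $\Phi_g$ are at most $Q$. Fix such a circuit. For a small constant $c=c(q)$, put
$$\xi=c\min\Big\{\frac1{Q^4N^2},\frac\varepsilon{nN}\Big\},\qquad\eta=\frac{c\,\xi}{Q^2}.$$
Then the last term in Lemma 5.2 is at most $\xi/Q$. Suppose all estimates are accurate. Downward induction on the layers gives
$$\|h_g\|\le(\xi/Q)\,\Phi_g\le\xi\quad\text{for every }g.$$
This proves the claim about individual gates.

By (11), the circuit $\widehat U_1^\dagger\cdots\widehat U_d^\dagger U$ is within $O(N\xi)$ of $\Gamma_0$ in operator norm. Step 4 therefore finds each factor of $\Gamma_0$ within $O(N\xi)$, up to a phase. The final error is $O(nN\xi)\le\varepsilon$.

*Success Probability.* There are $2N+n$ calls to tomography. Give each a conditional failure probability of $\delta/(4N+2n)$. The total failure probability is then at most $\delta$.

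*Running time.* The quantity $1/\eta$ is polynomial in $n$, $1/\varepsilon$ and $1/\delta$. Each experiment uses at most two queries and $O(N)$ known gates. Each net has $\eta^{-O(q^4)}$ elements, which is polynomial for fixed $\ell$. ∎

### 5.1 Proof of the Error Recursion (Lemma 5.2)

Constants in this subsection may depend on $q$. Multiplying out (11) gives $V=\Gamma_tU_t\Delta U_{<t}$, where $\Delta$ is the ordered product of the unitaries $e^{-\mathrm i\widetilde h_{g'}}$ over the later gates. In operator norm,
$$\Delta=I-\mathrm iH+O(N^2\xi^2),\qquad H=\sum_{g'}\widetilde h_{g'}=O(N\xi).$$
Let $\gamma$ be the factor of $\Gamma_t$ on $BC$. Then $\mathcal M^\pm(V)$ is the conjugate by $\mathrm{Ad}_{\gamma G}$ of
$$\mathcal M'=\pi\,\mathrm{Ad}_\Delta(1-\mathcal E^\pm)\mathrm{Ad}_\Delta^{-1}\,\pi.$$
The eigenvalues compared in Step 2 are thus $w_g^\pm+O(N\xi+\eta)$. Since $\max(w_g^-,w_g^+)\ge2/Q$, the chosen side has $w\ge1/\omega_g$. By symmetry, assume its sign is $-$, and drop the sign.

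Let $Y\in\mathcal A_C$ be a unit operator. By (2), $(1-\mathcal E)Y=0$, and both $\mathcal E$ and $\pi$ commute with left and right multiplication by $Y$. Therefore
$$\mathcal M'Y=\mathrm i\,[\pi(1-\mathcal E)H,\,Y]+O(N^2\xi^2).$$
The operator $\pi(1-\mathcal E)H$ is orthogonal to $\mathcal A_C$, and its component in $\mathcal A_B$ commutes with $Y$. So we may replace $\pi$ by $\pi^\circ$ in the commutator. Define the Hermitian operator
$$h^\star=-(D^{-1}\otimes1)\,\pi^\circ(1-\mathcal E)H\in\mathcal A_{BC}^\circ,$$
where $D$ is inverted on $\mathcal A^\circ_B$. It satisfies
$$\|h^\star\|\le\omega_g\sum_{g'\succ g}\kappa_{gg'}\|h_{g'}\|\le QN\xi.\tag{12}$$
Since $\mathcal M'=D\otimes1+O(N\xi)$, the first-order terms cancel:
$$\mathcal M'\big(e^{\mathrm ih^\star}Ye^{-\mathrm ih^\star}\big)=\mathrm i\big[\pi^\circ(1-\mathcal E)H+(D\otimes1)h^\star,\,Y\big]+O(Q^2N^2\xi^2)=O(Q^2N^2\xi^2).$$

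All but the lowest $q^2$ eigenvalues of the estimated echo are at least $1/(2Q)$. Put $G^\star=\gamma Ge^{\mathrm ih^\star}$. It follows that the $q^2$-dimensional spaces $\mathcal K$ and $G^\star\mathcal A_CG^{\star\dagger}$ are at distance $O(Q^3N^2\xi^2+Q\eta)$. The net contains a point within $\eta$ of $G^\star$. So the same bound holds for the distance between $\widehat G\mathcal A_C\widehat G^\dagger$ and $G^\star\mathcal A_CG^{\star\dagger}$.

The unitaries that preserve $\mathcal A_C$ are exactly the products of a unitary on $B$ and a unitary on $C$. The Hermitian part of $\mathcal A_{BC}^\circ$ is a complement to their generators. Hence $h\mapsto e^{\mathrm ih}\mathcal A_Ce^{-\mathrm ih}$ is a bi-Lipschitz chart, near $h=0$, of the compact manifold of conjugates of $\mathcal A_C$. We conclude that
$$\widehat G=\gamma Ge^{\mathrm ih_g}\gamma'^\dagger,\qquad\|h_g-h^\star\|=O(Q^3N^2\xi^2+Q\eta),$$
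for a product unitary $\gamma'$. These unitaries define $\Gamma_{t-1}$, and (12) completes the proof. ∎

### 5.2 Proof that Errors Do Not Accumulate (Lemma 5.3)

Unrolling the definition gives
$$\Phi_g=\sum_{m\ge0}\ \sum_{g=g_0\prec\dots\prec g_m}\ \prod_{i<m}\omega_{g_i}\kappa_{g_ig_{i+1}}.\tag{13}$$
We bound the two kinds of factors separately. Constants in this subsection depend only on $k$, and $q$ is large.

#### 5.2.1 The Influence of a Later Gate

**Lemma 5.4.** *There are $c_2,c_3>0$ such that, if $g\prec g'$ lie in layers $t$ and $t+j$, then*
$$\mathbb E\big[\kappa_{gg'}^2\mid U_1,\dots,U_{t-1}\big]\le c_2e^{-c_3j}/q.$$

*Proof.* First let $j=1$. Then $g'$ joins a site of $g$ to a site of another gate $G''$ in layer $t$, whose $a$-coordinates are those of $g$. By (2), for each sign the space $(1-\mathcal E^\pm)\mathcal A_g^\circ$ is trivial on one site of $G''$. For $h\in\mathcal A_{g'}^\circ$, the component of $\widetilde h$ that is trivial on this site has norm at most $\sigma(G'')\|h\|$. Thus $\kappa_{gg'}\le\sigma(G'')$, and Lemma 3.1(b) applies.

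Now let $j\ge2$. We bound the operator norm by the Hilbert–Schmidt norm. As $Z$ ranges over an orthonormal basis of $\mathcal A_g^\circ$, there are at most $2q^4$ operators $(1-\mathcal E^\pm)Z$. They are traceless, have norm at most one, and are fixed by the conditioning. By Section 3.2, the conditional expectation is at most
$$2q^4\max_{A\ne\emptyset}\Pr[\text{layers }t,\dots,t+j-1\text{ send }A\text{ to exactly the two sites of }g'].\tag{14}$$
These two sites lie in distinct gates of layer $t+j-1$, whose union is a $2\times2$ square $P_0$. Both gates need a specified singleton mark, which has probability $p^2$. In addition, the set entering that layer must be contained in $P_0$.

Go backward through the other $j-1$ layers. Let $P_i$ be the union of the gates in layer $t+j-1-i$ whose marks lie in $P_{i-1}$. The containment holds exactly when $A\subseteq P_{j-1}$, and so it requires $P_{j-1}\neq\emptyset$.

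Call a gate *cut* if exactly one of its sites lies in the current set. Uncut gates do not change the set. Each cut gate adds one site with probability $p$, and otherwise removes one. It therefore multiplies the expectation of $q^{|P_i|}$ by
$$\lambda=pq+\frac{1-p}q=\frac{2q}{q^2+1}\le\min\Big\{\frac2q,\frac45\Big\}.$$
So $q^{|P_i|}\lambda^{-(\text{number of cuts so far})}$ is a martingale with initial value $q^4$.

The first backward layer has four cuts. Indeed, for $k\ge3$ its direction is normal to $P_0$, and for $k=2$ it is the other matching in the direction of $g'$. Afterwards, a nonempty set has a cut in any $k+1$ consecutive layers. Otherwise it would be a union of gates in both matchings of one direction, and would wrap around the torus. This is impossible inside the lightcone of $g'$. A nonempty $P_{j-1}$ has at least two sites, so
$$\Pr[P_{j-1}\ne\emptyset]\le q^2\lambda^{4+\lfloor(j-2)/(k+1)\rfloor}.$$
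Thus (14) is at most $32q^{-2}(4/5)^{\lfloor(j-2)/(k+1)\rfloor}$. ∎

#### 5.2.2 The Signals Along a Chain

**Lemma 5.5.** *Every chain $g_0\prec\dots\prec g_{m-1}$ satisfies $\mathbb E\prod_i\omega_{g_i}^{2\beta}\le2^m$.*

*Proof.* Consider a gate in layer $(a,s)$ with $a$-coordinates $z,z+1$, and put $u=z-s$. By (3), $w_g^-$ depends only on two kinds of gates, for $r<s$:

- gates of layer $(a,r)$ joining $\{x_a=u+r\}$ to $\{x_a=u+r+1\}$;
- gates inside $\{x_a=u+r+1\}$ between layers $(a,r)$ and $(a,r+1)$.

Different values of $u$ modulo $L$ give disjoint sets of gates. So, for a fixed direction, variables $w_g^-$ with distinct values of $z-s$ are independent. In the same way, variables $w_g^+$ with distinct values of $z+s$ are independent.

List the gates of direction $a$ in the chain, and lift their coordinates to $\mathbb Z$. Consecutive ones satisfy $s'>s$ and $|z'-z|\le s'-s$. Hence $z-s$ never increases, $z+s$ never decreases, and at least one of them changes each time. By (1), each changes by less than $L$ in total. Assign the sign $-$ to the first gate and to each gate at which $z-s$ changes. Assign $+$ to the others.

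This divides the chain into $2k$ families, one for each direction and sign. Within a family, the variables $w$ of the assigned sign are independent. Theorem 1.3(b) gives $\mathbb Ew^{-1/8}\le1+\int_1^\infty5x^{-2}dx=6$. Also $\omega_g\le2/w_g^\pm$ for either sign. Since $4k\beta=1/8$, Hölder's inequality over the families yields
$$\mathbb E\prod_i\omega_{g_i}^{2\beta}\le(2^{1/8}\cdot6)^{m/(2k)}\le2^m.\qquad∎$$

#### 5.2.3 Putting Everything Together

*Proof of Lemma 5.3.* We take fractional moments of the path sum (13), in the manner of [AM93]. Fix a chain whose gates lie in layers $t_0<\dots<t_m$. The variable $\kappa_{g_ig_{i+1}}$ is determined by the layers before $t_{i+1}$. Apply Lemma 5.4 and Jensen's inequality to the last factor, then to the one before it, and so on. This gives
$$\mathbb E\prod_{i<m}\kappa_{g_ig_{i+1}}^{2\beta}\le\prod_{i<m}\big(c_2e^{-c_3(t_{i+1}-t_i)}/q\big)^\beta.$$

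The forward lightcone of a gate meets at most $(2j+2)^k$ gates $j$ layers later. We apply $(\sum x_i)^\beta\le\sum x_i^\beta$ to (13), followed by Cauchy–Schwarz and Lemma 5.5 for each chain. The result is
$$\mathbb E\,\Phi_g^\beta\le\sum_{m\ge0}\Big(\sqrt2\,(c_2/q)^{\beta/2}\sum_{j\ge1}(2j+2)^ke^{-c_3\beta j/2}\Big)^m.$$
The inner series converges to a constant that depends only on $k$. Once $\ell_0(k)$ is large enough, the expression in parentheses is at most $1/2$. The whole sum is then at most $2$. ∎
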